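\documentclass[11pt,a4paper]{article}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Deformation Stability of Rotation-Equivariant\\ Networks with Decomposed Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotation-equivariant convolutional networks with decomposed filters (RotDCF) are known to be stable to input deformations, with a bound that grows linearly with depth. This paper determines the worst-case deformation error up to constant factors, for every depth, every pooling schedule and every size of a small deformation. For filters of unit gain and bounded smoothness, the sharp coefficient of the deformation gradient is $\sqrt{\min(n,N)}$. Here $n$ is the largest number of layers between two poolings, and $N$ is the number of layers over which the network remembers orientation. The sharp coefficient of the displacement is the inverse of the root sum of squares of the filter radii. The upper bounds hold for arbitrary signed filters, biases and non-expansive nonlinearities, and the lower bounds are attained by ReLU networks. Under the same bounds on gain and expansion coefficients, a regular network can be less stable than every rotation-equivariant one by a factor of order $\sqrt n$.
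\end{abstract}

\section{Introduction}

A rotation-equivariant convolutional neural network (CNN) responds predictably to an exact rotation of its input. In images, rotations come with distortions, and one needs to know how much of the equivariance survives them. Cheng, Qiu, Calderbank and Sapiro \cite{rotdcf} proved that an $L$-layer RotDCF Net with bounded expansion coefficients satisfies
\begin{equation}\label{eq:old}
\|x^{(L)}[D_\rho\circ D_\tau x^{(0)}]-T_\rho x^{(L)}[x^{(0)}]\|
\le\big(8L|\nabla\tau|_\infty+2\cdot2^{-j_L}|\tau|_\infty\big)\|x^{(0)}\|,
\end{equation}
where $\rho$ is a rotation, $\tau$ is a displacement field with $|\nabla\tau|_\infty<1/5$, and $2^{j_l}$ is the radius of the filters in layer $l$. Their proof charges the largest possible error to every layer and uses only the last layer to absorb translations.

This paper replaces \eqref{eq:old} by a two-sided estimate. There are three main results.
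\begin{itemize}
\item[(1)] Under weaker assumptions on the filters, $L$ is replaced by $\sqrt{\min(n,N)}$ and $2^{-j_L}$ by $(\sum_l4^{j_l})^{-1/2}$, up to a constant (Theorem \ref{thm:upper}). The number $n$ is the length of the longest stage without pooling, and $1/N$ measures how strongly a layer mixes orientations.
\item[(2)] The worst-case error is determined for all values of $|\nabla\tau|_\infty\le1/2$ and $|\tau|_\infty$, and for each pooling schedule (Theorem \ref{thm:sharp}). In particular, no depth-independent bound of the form \eqref{eq:old} holds for all smooth filters of unit gain. The exact order is also found under the original assumptions of \cite{rotdcf} (Corollary \ref{cor:orig}).
\item[(3)] Rotation equivariance improves the worst-case stability to deformations that involve no global rotation (Section \ref{sec:4}).
\end{itemize}

\subsection{Related Work}

{\bf Deformation stability.}
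Estimates of the type \eqref{eq:old}, and their proof by commutators, go back to Mallat's work on scattering \cite{mallat}. For trainable decomposed filters they were proved in \cite{dcf,rotdcf}, and then extended to scalings \cite{scdcf} and to joint rotations and scalings \cite[Theorem 1]{gao}. Related bounds hold for convolutional kernel networks \cite{bm,roy}. In all of these the coefficient of $|\nabla\tau|_\infty$ is linear in the depth. The depth-independent bounds of \cite{wb} require a class of inputs that is already insensitive to deformation. Chung \cite{chung} obtains bounds uniform in the number of scales for a fixed transform with one or two layers. The square-root growth of the effective receptive field was described in \cite{luo} and was related to deformation sensitivity in a model with homogeneous filters in \cite{tomasini}. Proposition \ref{prop:basic}(b) is a worst-case nonlinear form of that effect.

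{\bf Tools from harmonic analysis.}
The network model, the Schur-type filter norms and the one-layer commutator bound come from \cite{dcf,rotdcf}. Bounding a bilinear form by the energy dissipated along two evolutions is the idea of bilinear embedding \cite{pv}. Lemma \ref{lem:carleson} adapts the Carleson measure estimate for bounded functions \cite{fs} to a back-propagated signal. Lemma \ref{lem:area} is a variant of Young's inequality \cite{young}, proved by Haar expansion as in \cite{ip}.

\section{Rotation-equivariant DCF Net}\label{sec:2}

\subsection{Equivariant Layers}

We use the model of \cite{rotdcf}. A feature $x^{(l)}(u,\alpha,\lambda)$ depends on a position $u\in\R^2$, an orientation $\alpha\in S^1$ and a channel $\lambda\in[M_l]$. The circle has total measure one, and
\[
\|x^{(l)}\|^2=\frac1{M_l}\sum_\lambda\int_{S^1}\int_{\R^2}x^{(l)}(u,\alpha,\lambda)^2\,du\,d\alpha .
\]
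With $\Theta_\alpha$ the rotation by $\alpha$, the layers are
\[
x^{(l)}(u,\alpha,\lambda)=\sigma\Big(\sum_{\lambda'}\iint x^{(l-1)}(u+v,\alpha',\lambda')\,W^{(l)}_{\lambda',\lambda}(\Theta_\alpha v,\alpha'-\alpha)\,dv\,d\alpha'+b^{(l)}(\lambda)\Big).
\]
The input $x^{(0)}$ and the first filter $W^{(1)}$ do not depend on the angle. If $\rho$ rotates the plane by $\vartheta$ about some point, put $D_\rho x^{(0)}(u,\lambda)=x^{(0)}(\rho u,\lambda)$ and $T_\rho x(u,\alpha,\lambda)=x(\rho u,\alpha-\vartheta,\lambda)$. Then $T_\rho$ is an isometry, and by \cite[Theorem 3.1]{rotdcf},
\begin{equation}\label{eq:equiv}
x^{(l)}[D_\rho x^{(0)}]=T_\rho x^{(l)}[x^{(0)}].
\end{equation}
A displacement field acts on the position only: $D_\tau x(u,\cdot)=x(u-\tau(u),\cdot)$.

\subsection{Decomposed Filters and Their Norms}

Each $W^{(l)}_{\lambda',\lambda}(\cdot,\beta)$ is real and lies in $H^1_0$ of the disk of radius $r_l=2^{j_l}$. This covers finite and infinite Fourier--Bessel expansions. For a nonnegative array $Z$ at layer $l$, write
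\[
[Z]=\max\Big\{\max_\lambda\sum_{\lambda'}Z_{\lambda',\lambda},\ \frac{M_{l-1}}{M_l}\max_{\lambda'}\sum_\lambda Z_{\lambda',\lambda}\Big\}.
\]
Let $\Pi^{(l)}_{\lambda',\lambda}(\beta)=\int|W^{(l)}_{\lambda',\lambda}(v,\beta)|\,dv$ be the angular profile of a filter. Define
\begin{gather*}
B_l(m)=\Big[\Big|\int\Pi^{(l)}(\beta)e^{im\beta}d\beta\Big|\Big],\quad m\in\mathbb Z,\qquad
\tilde A_l=\sqrt\pi\,r_l^2\Big[\int\|\nabla_vW^{(l)}(\cdot,\beta)\|_2\,d\beta\Big],\\
A_l=\sqrt\pi\,r_l^2\Big[\Big(\int\|\nabla_vW^{(l)}(\cdot,\beta)\|_2^2\,d\beta\Big)^{1/2}\Big].
\end{gather*}
By orthogonality of the bases, $A_l$ is the weighted coefficient norm $\pi[\|a^{(l)}\|_{\rm FB}]$ of \cite{rotdcf}. We call $B_l(0)$ the gain of the layer. For $m\ne0$, $B_l(m)$ measures how much orientation information the layer keeps.

\subsection{Pooling Schedules}

Pooling is modeled by enlarging the filters. A \emph{pooling schedule} is a sequence of integers $j_1\le\dots\le j_L$. We set
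\[
n_j=\#\{l:j_l=j\},\qquad n=\max_jn_j,\qquad R_l=(r_1^2+\dots+r_l^2)^{1/2},\qquad R_0=0.
\]
The effective radius $R_l$ is defined for arbitrary real scales as well.

\section{Theoretical Analysis of Deep Features}\label{sec:3}

We first state the upper bound and then its optimality. The proofs are in the appendices.

\subsection{Representation Stability under Input Variations}

{\bf Assumptions on the layers.}
Fix $A\ge\sqrt8$ and $N\in[1,\infty]$.
\begin{itemize}
\item[] {\bf (A1)} The nonlinearity $\sigma:\R\to\R$ is non-expansive. It may depend on $l$ and $\lambda$.
\item[] {\bf (A2$'$)} In every layer, $B_l(0)\le1$, $\tilde A_l\le A$, and $B_l(m)\le1-1/N$ for all $m\neq0$.
\end{itemize}
For $N=\infty$ the last condition follows from the first. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $A$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The assumption behind \eqref{eq:old} is
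\begin{itemize}
\item[] {\bf (A2)} In every layer, $A_l\le1$.
\end{itemize}

\begin{proposition}\label{prop:filters}
(a) $\sqrt8\,B_l(0)\le\tilde A_l\le A_l$.

(b) If $B_l(0)\le1$ and $A_l\le A$ for all $l$, then (A2$'$) holds with $N=A^4/4$.

(c) If $B_l(0)\le1$ and $\tilde A_l\le A$ for all $l$, and the filters use at most $K_\alpha$ real Fourier basis functions in $\beta$, then (A2$'$) holds with $N=16K_\alpha^2$.
\end{proposition}

Thus (A2) implies (A2$'$). It also forces every layer to contract by $1/\sqrt8$. Assumption (A2$'$) admits layers of gain one, for which stability cannot come from the decay of the signal.

{\bf Non-expansiveness and smoothing.}
All layers contribute to the smoothness of the output.

\begin{proposition}\label{prop:basic}
Under (A1) and (A2$'$), (a) every layer is non-expansive, and (b) $\|\nabla_ux^{(l)}\|\lesssim\|x^{(0)}\|/R_l$ for all $l\ge1$.
\end{proposition}

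{\bf Insensitivity to deformation.}
We assume
\begin{itemize}
\item[] {\bf (A3)} The field $\tau$ is Lipschitz, with $|\nabla\tau|_\infty\le1/2$ in operator norm.
\end{itemize}

\begin{theorem}\label{thm:upper}
Assume (A1), (A2$'$), (A3). Let $\kappa=\sqrt{\min(n,N)}$ if the scales form a pooling schedule, and $\kappa=\sqrt N$ otherwise. For every rotation $\rho$ and every $x^{(0)}\in L^2$,
\[
\|x^{(L)}[D_\rho\circ D_\tau x^{(0)}]-T_\rho x^{(L)}[x^{(0)}]\|
\lesssim\Big(\kappa|\nabla\tau|_\infty+\frac{|\tau|_\infty}{R_L}\Big)\|x^{(0)}\|.
\]
\end{theorem}

The main step is the following approximate equivariance. The corresponding bound in \cite{rotdcf} is linear in $L$.

\begin{proposition}\label{prop:comm}
Under the assumptions of Theorem \ref{thm:upper},
\[
\|x^{(L)}[D_\rho\circ D_\tau x^{(0)}]-T_\rho\circ D_\tau x^{(L)}[x^{(0)}]\|\lesssim\kappa|\nabla\tau|_\infty\|x^{(0)}\|.
\]
\end{proposition}

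The proof charges the error made in a layer to the energy that the layer removes from the forward and the back-propagated signals. These losses are summable over the layers. What remains is the drift of off-center filters, which is limited both by orientation mixing and by pooling.

\subsection{Optimality}

Fix the scales, $A$ and $N$. For $0<\eps\le1/2$ and $t>0$, let
\[
\cS(\eps,t)=\sup\frac{\|x^{(L)}[D_\rho\circ D_\tau x^{(0)}]-T_\rho x^{(L)}[x^{(0)}]\|}{\|x^{(0)}\|}.
\]
The supremum is over networks of any widths satisfying (A1) and (A2$'$), nonzero inputs in $L^2$, rotations, and fields with $|\nabla\tau|_\infty\le\eps$ and $|\tau|_\infty\le t$.

\begin{theorem}\label{thm:sharp}
Let $A>\sqrt8$. For every pooling schedule and all $N$, $\eps$, $t$,
\[
\cS(\eps,t)\asymp\min\Big\{1,\ \sqrt\nu\,\eps+\frac t{R_L}\Big\},\qquad
\nu=\max\Big\{1,\ \max_j\min\Big(n_j,\,N,\,\frac{t}{2^j\eps}\Big)\Big\}.
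\]
The lower bound holds already for ReLU networks whose widths are bounded by an absolute constant.
\end{theorem}

One always has $\nu\le\min(n,N)$, with equality when the length scale $t/\eps$ of the deformation is large. Under the original assumption (A2) the answer is simpler.

\begin{corollary}\label{cor:orig}
For arbitrary real scales $j_1,\dots,j_L$, the same supremum over networks satisfying (A1) and (A2) lies between two positive absolute multiples of
$8^{-L/2}\min\{1,\eps+t/R_L\}$.
\end{corollary}

The factor $8^{-L/2}$ is the elementary contraction of Proposition \ref{prop:filters}(a). The content of the corollary is the remaining factor.

\section{Examples}\label{sec:4}

{\bf Angular truncation.}
The norm $A_l$ gives the same weight to all angular frequencies, so \eqref{eq:old} does not see their truncation. In the setting of Proposition \ref{prop:filters}(c), the coefficient of $|\nabla\tau|_\infty$ is $\lesssim\min(\sqrt n,K_\alpha)$ for any pooling schedule and any depth.

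{\bf Regular and equivariant networks.}
A regular DCF Net \cite{dcf} is the model of Section \ref{sec:2} without the orientation variable, so that $\tilde A_l=A_l$.

\begin{corollary}\label{cor:sep}
Fix a pooling schedule and $A>\sqrt8$, let $\rho$ be the identity, and consider networks satisfying (A1), $B_l(0)\le1$ and $A_l\le A$. The worst-case error of RotDCF Nets is $\asymp\min\{1,\eps+t/R_L\}$. That of regular DCF Nets has the order given by Theorem \ref{thm:sharp} with $N=\infty$.
\end{corollary}

For example, take $n\ge4$ layers of radius one followed by one layer of radius at least $n$, and let $\eps\le n^{-1/2}$ and $t=n\eps$. A bound linear in depth has order $n\eps$. The true order is $\sqrt n\,\eps$ for regular networks and $\eps$ for equivariant ones.

\section{Conclusion and Discussion}

The worst-case stability of a network of unit gain is governed by its stage lengths, its orientation memory and its effective radius. We have not computed the constants, so \eqref{eq:old} may be numerically better for shallow networks. The lower bounds allow inputs of large support and filters with arbitrarily many basis functions. They show that the dependence on $N$ is sharp, but they do not show that the resulting dependence on $K_\alpha$ is. That question remains open, as does the effect of discretization.

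\appendix
\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Proposition \ref{prop:filters}]
For $F\in H_0^1$ of the unit disk, $\int|F|=-\frac12\int v\cdot\nabla|F|\le\sqrt{\pi/8}\,\|\nabla F\|_2$. Rescaling and Cauchy--Schwarz in $\beta$ give (a), and also $[\|\Pi\|_2]\le A_l/\sqrt8$.

Let $m\ne0$ and $0<s\le1/2$. For any phase $\vartheta$, the set $E=\{\beta:\cos(m\beta-\vartheta)>\cos\pi s\}$ has measure $s$. Choosing the phase for each entry of the array gives
\[
\Big|\int\Pi e^{im\beta}\Big|\le\cos(\pi s)\|\Pi\|_1+(1-\cos\pi s)\int_E\Pi .
\]
If $[\int_E\Pi]\le1/2$, then $B_l(m)\le1-\sin^2(\pi s/2)\le1-s^2$. In (b), use $\int_E\Pi\le\sqrt s\,\|\Pi\|_2$ and $s=2/A^2$. In (c), the orthonormal basis functions are bounded by $\sqrt2$, so $\|W(v,\cdot)\|_\infty\le2K_\alpha\|W(v,\cdot)\|_1$. Hence $\|\Pi\|_\infty\le2K_\alpha\|\Pi\|_1$, and we take $s=1/(4K_\alpha)$.
\end{proof}

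\subsection{Energy loss in a layer}

Write $c=(\alpha,\lambda)$, and let $dc$ be the uniform probability measure. Put $\delta_vf=f(\cdot+v)-f$. Let $\bar f$ be the average of $f$ over $\alpha$, and $f^\perp=f-\bar f$. Integrals without indicated variables are over all variables. The linear part of layer $l$ is
\[
\cK_lf(u,c)=\iint w_l(v,c,c')f(u+v,c')\,dv\,dc',\qquad w_l=M_{l-1}W^{(l)}_{\lambda',\lambda}(\Theta_\alpha v,\alpha'-\alpha).
\]
Let $\cP_l$ be the operator with kernel $|w_l|$.

A nonnegative function of $(c,c')$ has \emph{Schur bound} $S$ if its integral in either variable is at most $S$. It then defines an operator of norm at most $S$ on $L^2$. By (A2$'$), $\|w_l\|_{L^1(dv)}$ has Schur bound $1$. By the Poincar\'e and Cauchy--Schwarz inequalities, $r_l\|w_l\|_{L^2(dv)}$ and $r_l\|\nabla w_l\|_{L^1(dv)}$ have Schur bounds $\lesssim1$. In particular,
\begin{equation}\label{eq:schur}
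\int|w_l(v,c,c')F(v,c)G(c')|\lesssim\Big(\int_{|z|\le1}\int|F(r_lz,c)|^2dc\,dz\Big)^{1/2}\|G\|_{L^2(dc')} .
\end{equation}

\begin{lemma}\label{lem:space}
Let $T$ be a product of operators of the types $\cK_l,\cK_l^*,\cP_l,\cP_l^*$, and let $h^2$ be the sum of the corresponding $r_l^2$. Then
\[
h^2\|\nabla Tf\|^2+\int\min(1,h^2|\xi|^2)|\hat f(\xi,c)|^2\lesssim\|f\|^2-\|Tf\|^2 .
\]
In particular, $\|\delta_vf\|^2\lesssim\|f\|^2-\|Tf\|^2$ for $|v|\le h$.
\end{lemma}

\begin{proof}
Consider one factor, with kernel $w$ and radius scaled to $1$. Let $\xi\ne0$, $0<s<1$ and $a=\frac12s^2\min(1,|\xi|^2)$. For any phase $\vartheta$, the part of the unit disk where $|\sin(\xi\cdot v-\vartheta)|\le s\min(1,|\xi|)$ is covered by $O(1+|\xi|)$ strips of width $O(s/(1+|\xi|))$. Its area is therefore $O(s)$. Outside it, $|\cos(\xi\cdot v-\vartheta)|\le1-a$. Since $w$ is real,
\[
|\hat w(\xi,c,c')|\le(1-a)\|w\|_{L^1(dv)}+Ca\sqrt s\,\|w\|_{L^2(dv)} .
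\]
For small $s=s(A)$ the right side has Schur bound $1-a/2$. Also $|\hat w|\le\|\nabla w\|_{L^1(dv)}/|\xi|$. Together these show that the symbol of a factor of radius $r$ has squared operator norm at most $(1+c_0r^2|\xi|^2)^{-1}$, with $c_0=c_0(A)>0$. For the product, $\|\hat T(\xi)\|^2\le(1+c_0h^2|\xi|^2)^{-1}$. Apply Plancherel's theorem.
\end{proof}

\begin{lemma}\label{lem:angle}
If $T\in\{\cK_l,\cK_l^*,\cP_l,\cP_l^*\}$ and $N<\infty$, then $\|f^\perp\|^2\lesssim N(\|f\|^2-\|Tf\|^2)$.
\end{lemma}

\begin{proof}
Let $w$ be the kernel of $T$, and let $T^0$ act at each fixed $u$ with kernel $\int w\,dv$. Put $g=Tf$, $\Delta=\|f\|^2-\|g\|^2$ and
\[
Z=\|f\|^2+\|g\|^2-\int|w|\big(f(u,c')^2+g(u,c)^2\big)\ge0 .
\]
Expanding the square shows that $\Delta=Z+\int|w|\,|\mathrm{sgn}(w)f(u+v,c')-g(u,c)|^2$. Hence, by Lemma \ref{lem:space},
\begin{align*}
\|f\|^2-\|T^0f\|^2&\le\|f\|^2+\|g\|^2-2\langle g,T^0f\rangle
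=Z+\int|w|\,|\mathrm{sgn}(w)f(u,c')-g(u,c)|^2\\
&\le2\Delta+2\int|w|\,|\delta_vf(u,c')|^2\lesssim\Delta+\int\min(1,r_l^2|\xi|^2)|\hat f|^2\lesssim\Delta .
\end{align*}
The contraction $T^0$ is a convolution in $\alpha$, so it preserves each angular frequency $m$. For $m\neq0$ and $T=\cP_l$, its norm there is at most $B_l(m)$. For $T=\cK_l$ it is at most $\frac34B_l(0)+\frac14B_l(2m)$, since $|\cos\vartheta|\le\frac34+\frac14\cos2\vartheta$. The adjoints have the same norms. Thus $\|f\|^2-\|T^0f\|^2\ge\|f^\perp\|^2/(4N)$.
\end{proof}

The response of each layer to the zero input is constant in $(u,\alpha)$. After subtracting it, the features satisfy $x_l=\sigma_l(\cK_lx_{l-1})$, where in each channel $\sigma_l$ is non-expansive and vanishes at $0$. None of the differences in Section \ref{sec:3} changes. Write $\Phi(x_0)=x_L$ and
\[
d_l^2=\|x_{l-1}\|^2-\|\cK_lx_{l-1}\|^2,\qquad\text{so that}\quad\sum_ld_l^2\le\|x_0\|^2 .
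\]

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Part (a) follows from $\|\cK_l\|\le1$. By Lemma \ref{lem:space}, $r_l\|\nabla x_l\|\le r_l\|\nabla\cK_lx_{l-1}\|\lesssim d_l$. Since $\cK_l$ commutes with $\nabla$, the sequence $\|\nabla x_l\|$ is nonincreasing. Therefore
\begin{equation}\label{eq:grad}
R_l^2\|\nabla x_l\|^2\le\sum_{i\le L}r_i^2\|\nabla x_i\|^2\lesssim\|x_0\|^2 .
\end{equation}
\end{proof}

\subsection{Reduction to an infinitesimal deformation}

We may assume that $\kappa<\infty$, that the input is smooth and compactly supported, and that $\tau$ and the $\sigma_l$ are smooth. The general case follows by density, mollification (recentering $\sigma_l$ at $0$), non-expansiveness and dominated convergence. All features are then smooth and compactly supported in $u$, uniformly in $c$.

Let $\|x_0\|=1$. Let $p_L$ be bounded and compactly supported with $\|p_L\|=1$, and back-propagate it:
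\[
q_l=\sigma_l'(\cK_lx_{l-1})\,p_l,\qquad p_{l-1}=\cK_l^*q_l,\qquad e_l^2=\|q_l\|^2-\|p_{l-1}\|^2 .
\]
Then $|q_l|\le|p_l|$ and $\sum e_l^2\le1$. For a vector field $V$ on $\R^2$, put $J_l(V)=\langle p_l,V\cdot\nabla x_l\rangle$.

\begin{lemma}\label{lem:key}
If $V$ is smooth and $|\nabla V|_\infty\le1$, then $|J_0(V)-J_L(V)|\lesssim\kappa$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:comm} and Theorem \ref{thm:upper}, given Lemma \ref{lem:key}]
By \eqref{eq:equiv} we may take $\rho$ to be the identity. By the chain rule and duality, the lemma says that
\begin{equation}\label{eq:inf}
\|d\Phi_x(V\cdot\nabla x)-V\cdot\nabla\Phi(x)\|\lesssim\kappa|\nabla V|_\infty\|x\| .
\end{equation}
The normalization of $\|x\|$ is harmless, because $z\mapsto\sigma_l(az)/a$ is again non-expansive.

For $0\le s\le1$, the map $\chi_s=\mathrm{id}-s\tau$ is a diffeomorphism. Composition with $\chi_s$ or $\chi_s^{-1}$ has norm at most $2$ on $L^2$. Put $y_s=x\circ\chi_1\circ\chi_s^{-1}$ and $V^s=\tau\circ\chi_s^{-1}$. Then $\partial_sy_s=V^s\cdot\nabla y_s$, $|\nabla V^s|_\infty\le2|\nabla\tau|_\infty$, and
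\[
\partial_s\big(\Phi(y_s)\circ\chi_s\big)=\big(d\Phi_{y_s}(V^s\cdot\nabla y_s)-V^s\cdot\nabla\Phi(y_s)\big)\circ\chi_s .
\]
The path $\Phi(y_s)\circ\chi_s$ joins $\Phi(D_\tau x)$ to $D_\tau\Phi(x)$. Integrating \eqref{eq:inf} proves the proposition. Differentiating $\Phi(x)\circ\chi_s$ gives $\|D_\tau\Phi(x)-\Phi(x)\|\le2|\tau|_\infty\|\nabla\Phi(x)\|$, and the theorem follows from \eqref{eq:grad}.
\end{proof}

\subsection{Square-function estimates}

Fix an even smooth probability density $\phi$ supported in the unit disk, and let $\phi_s=s^{-2}\phi(\cdot/s)$. Put $g_l=\phi_{r_l}*x_{l-1}$ and $f_l=\phi_{r_l}*q_l$. By Lemma \ref{lem:space},
\begin{equation}\label{eq:split}
\|x_{l-1}-g_l\|+r_l\|\nabla g_l\|\lesssim d_l,\qquad
\|q_l-f_l\|+r_l\|\nabla f_l\|+r_l\|\nabla p_{l-1}\|\lesssim e_l .
\end{equation}
Define the local energy $\theta_l(u)=\int_{|z|\le2}\int q_l(u+r_lz,c)^2dc\,dz$. By \eqref{eq:schur} and Jensen's inequality,
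\begin{equation}\label{eq:local}
\int p_{l-1}(u,c')^2dc'+\int\big(f_l^2+\bar f_l^{\,2}\big)(u+v,c)\,dc\lesssim\theta_l(u),\qquad|v|\le r_l .
\end{equation}
Group the layers into blocks $I_k=\{l:2^{k-1}<R_l\le2^k\}$, $k\in\mathbb Z$. Note that $\sum_{l\in I_k}r_l^2\le4^k$. For a measure $\mu$, $\|\mu\|$ denotes its total variation.

\begin{lemma}\label{lem:carleson}
Let $H\ge\kappa$, and let $\mu_l$ be signed measures supported in $\{|u|\le HR_l\}$. Suppose that $\sum_{l\in I_k}\|\mu_l\|^2\le\Gamma$ for all $k$ and $\sum_l|\hat\mu_l(\xi)|^2\le\Gamma$ for all $\xi$. Then, for every continuous $b$ with $|b|\le1$,
\[
\sum_l\int\theta_l\,|\mu_l*b|^2\lesssim\Gamma\log(2H).
\]
\end{lemma}

\begin{proof}
Take $\Gamma=1$ and write $a_l=|\mu_l*b|^2$. Put $Y_L=|p_L|$, $Y_{l-1}=\cP_l^*Y_l$ and $\varrho_l(u)=\int Y_l(u,c)^2dc$. Then $|q_l|\le Y_l$ and $\int\varrho_l\le1$. The translation by $r_lz$ in $\theta_l$ can be moved to $\mu_l$, which replaces $H$ by $H+2$. So it suffices to bound $\sum_l\int\varrho_la_l$.

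We use two properties of $\varrho_l$. First, Lemma \ref{lem:space} applied to $\cP_{l+1}^*\cdots\cP_L^*$ gives
\begin{equation}\label{eq:smooth}
\|\nabla\varrho_l\|_1\le2\|\nabla Y_l\|\lesssim1/R_L\qquad\text{if }R_l\le R_L/2 .
\end{equation}
Second, for $l\le l'$ and every bounded smooth function $a(u)\ge0$,
\begin{equation}\label{eq:transport}
\int a\varrho_l\le\int a\varrho_{l'}+C\kappa R_{l'}|\nabla a|_\infty+R_{l'}^2|\nabla^2a|_\infty .
\end{equation}
To prove this, note that $Y_{i-1}^2\le\cP_i^*(Y_i^2)$, so $\int a\varrho_{i-1}\le\int(\cP_ia)Y_i^2$. By Taylor's formula,
\[
\cP_ia(u,c)\le a(u)+m_i(c)\cdot\nabla a(u)+r_i^2|\nabla^2a|_\infty,\qquad m_i(c)=\iint v\,|w_i|\,dv\,dc' .
\]
Here $|m_i|\le r_i$, and $m_i(\alpha,\lambda)=\Theta_{-\alpha}m_i(0,\lambda)$ has mean zero in $\alpha$. In the middle term we may therefore replace $Y_i^2$ by $Y_i^2-\bar Y_i^2$, and that term contributes at most $r_i\min(1,2\|Y_i^\perp\|)|\nabla a|_\infty$. Lemma \ref{lem:angle} and Cauchy--Schwarz give $\sum_{i\le l'}r_i\|Y_i^\perp\|\lesssim\sqrt NR_{l'}$. For a pooling schedule we also have $\sum_{i\le l'}r_i\le3\sqrt nR_{l'}$: the radii not exceeding $R_{l'}/\sqrt n$ sum to at most $2\sqrt nR_{l'}$, and the others satisfy $r_i\le\sqrt n\,r_i^2/R_{l'}$. Summing over $l<i\le l'$ proves \eqref{eq:transport}.

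Let $k_0$ be the largest integer with $2^{k_0}H\le R_L/2$. There are $O(\log2H)$ nonempty blocks with $k>k_0$, and each contributes at most $1$. For $k\le k_0$, put
\[
\eta_k=(2^kH/R_L)^{1/2},\qquad h_k=\eta_kR_L=2^kH/\eta_k,\qquad X_k=G_{h_k}\sum_{R_l\le2^k}a_l,
\]
where $G_h$ is convolution with the Gaussian of covariance $h^2I$. On a disk of radius $h_k$, the last sum depends only on the restriction of $b$ to the concentric disk of radius $2h_k$. By Plancherel's theorem its integral over the smaller disk is $O(h_k^2)$. Hence $|X_k|_\infty\lesssim1$.

Let $l_k\ge0$ be the last index with $R_{l_k}\le2^k$. If $l\le l_k$, $h_k/2\le h\le h_k$ and $a\ge0$ is bounded, then \eqref{eq:smooth} followed by \eqref{eq:transport} gives
\[
\int\varrho_la\le\int\varrho_lG_ha+C\eta_k|a|_\infty\le\int\varrho_{l_k}G_ha+C'\eta_k|a|_\infty .
\]
Apply this to $a_l$ for each $l\in I_k$, with $h=h_k$. Apply it also to $X_{k-1}$, with $l=l_{k-1}$ and $h^2=h_k^2-h_{k-1}^2=h_k^2/2$. The smoothed functions add up to $X_k$, so
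\[
\int\varrho_{l_{k-1}}X_{k-1}+\sum_{l\in I_k}\int\varrho_la_l\le\int\varrho_{l_k}X_k+C\eta_k .
\]
Summing over $k\le k_0$ shows that these blocks contribute $\lesssim1$ in total.
\end{proof}

Now let $V$ be as in Lemma \ref{lem:key}. We smooth it at a scale that depends on the block:
\[
s_l=\sqrt\kappa\,2^k\quad(l\in I_k),\qquad V_l=\phi_{s_l}*V,\qquad s_0=0,\qquad V_0=V .
\]
Let $\cF$ be the set of first elements of the nonempty blocks. The difference $U_l=V_{l-1}-V_l$ vanishes unless $l\in\cF$, and $|U_l|\le2s_l$. For a pooling schedule and $y\in\R^2$, put
\[
\Psi(y)=n\min(\zeta^2,\zeta^{1/4}),\qquad\zeta=|y|/\sqrt n .
\]

\begin{lemma}\label{lem:field}
(a) The numbers $\gamma_l^2=\int\theta_l(s_l^{-2}|U_l|^2+|\nabla U_l|^2)$ satisfy $\sum_l\gamma_l^2\lesssim\log(2\kappa)$.

(b) For $|z|\le1$ and $|y|\le\kappa$,
\[
\sum_l\int\theta_l(u)\,|\delta_{r_ly}\nabla V_l(u+r_lz)|^2du\lesssim|y|^2 .
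\]
For a pooling schedule with $\kappa=\sqrt n$, the same sum is $\lesssim\Psi(y)$ for all $y$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:carleson} to the entries of $\nabla V$.

(a) Let $\phi_0$ be the Dirac mass. Put $\phi^i(u)=u_i\phi(u)$, which has integral zero, and $\phi^i_s=s^{-2}\phi^i(\cdot/s)$. Then
\[
\nabla U_l=(\phi_{s_{l-1}}-\phi_{s_l})*\nabla V,\qquad
\frac{U_l}{s_l}=\sum_{i=1}^2\Big(\frac1{s_l}\int_{s_{l-1}}^{s_l}\phi_s^i\,ds\Big)*\partial_iV .
\]
In each family the measures have total variation at most $2$, and at most one per block is nonzero. The sums over $l$ of the moduli of their Fourier transforms are at most $\int_0^\infty|\partial_s\hat\phi(s\xi)|\,ds$ and $\int_0^\infty|\widehat{\phi^i}(s\xi)|\,ds/s$, respectively. Both are bounded in $\xi$. So we may take $\Gamma\lesssim1$ and $H=2\kappa$.

(b) Here $\mu_l$ is a translate of $\delta_{r_ly}\phi_{s_l}$, we may take $H=3\kappa+|y|$, and
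\[
\|\mu_l\|^2\lesssim\min(1,|y|^2r_l^2/s_l^2),\qquad|\hat\mu_l(\xi)|^2\lesssim\min(1,|y|^2r_l^2|\xi|^2)\,|\hat\phi(s_l\xi)|^2 .
\]
For $a\ge0$ we have $\sum_{l\in I_k}\min(1,ar_l^2/s_l^2)\le\min(\#I_k,a/\kappa)$. Use this with $a=|y|^2$ and with $a=|y|^2|s_l\xi|^2$, which is constant on a block. For each fixed $p>0$, the sum $\sum_k|2^k\xi|^p|\hat\phi(2^k\xi)|^2$ is bounded in $\xi$. Taking $p=2$ gives $\Gamma\lesssim|y|^2/\kappa$, which proves the first claim.

For a pooling schedule, $R_l^2\le\frac43nr_l^2$, and hence $\#I_k\le6n$. Use $\min(n,X)\le n^{15/16}X^{1/16}$ and $p=1/8$ to get $\Gamma\lesssim n\zeta^{1/8}\kappa^{-1/16}$. If $\kappa=\sqrt n$ and $\zeta\ge1$, then $H\le4\kappa\zeta$, and $\Gamma\log(2H)\lesssim n\zeta^{1/4}$.
\end{proof}

The next two lemmas are needed only for the bound $\sqrt n$. A non-monotone $\sigma$ can change the signs of both signals, so we work with their absolute values.

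\begin{lemma}\label{lem:moduli}
For a pooling schedule, $\sum_l\big(\|\delta_{r_ly}|g_l|\|^2+\|\delta_{r_ly}|f_l|\|^2\big)\lesssim\Psi(y)$ for all $y\in\R^2$.
\end{lemma}

\begin{proof}
For $|y|\le1$, use the gradient bounds in \eqref{eq:split}. For $|y|>1$ we have $\Psi(y)\ge1$, so by \eqref{eq:split} we may replace $g_l,f_l$ by $x_{l-1},q_l$. Set $m=\lceil|y|^2\rceil$ if $\zeta\le1$, and $m=n(1+\lceil\log_2\zeta\rceil)$ otherwise. Then $m\lesssim\Psi(y)$. The radii are nondecreasing and $r_{i+n}\ge2r_i$. Hence any $m$ consecutive layers with indices at least $l$ satisfy $\sum r_i^2\ge r_l^2|y|^2$.

The indices $l>L-m$ contribute at most $8m$. Let $l\le L-m$. Since $|x_{l+m-1}|\le\cP_{l+m-1}\cdots\cP_l|x_{l-1}|$, Lemma \ref{lem:space} gives
\[
\|\delta_{r_ly}|x_{l-1}|\|^2\lesssim\|x_{l-1}\|^2-\|x_{l+m-1}\|^2 .
\]
Similarly, $Y=\cP_{l+1}^*\cdots\cP_{l+m}^*|q_{l+m}|$ dominates $|q_l|$, so $\|Y-|q_l|\|^2\le\|Y\|^2-\|q_l\|^2$. By Lemma \ref{lem:space} again,
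\[
\|\delta_{r_ly}|q_l|\|^2\le2r_l^2|y|^2\|\nabla Y\|^2+8\|Y-|q_l|\|^2\lesssim\|q_{l+m}\|^2-\|q_l\|^2 .
\]
In both displays the final differences have sum at most $m$ over $l$.
\end{proof}

Let $\varpi(z)=z^{1/2}+z^{-1/2}$. For $a>0$ and a scalar function $F$ on $\R^2$, define
\[
\cN_a(F)^2=\sum_{i=1}^2\int_\R\|\delta_{h\mathbf e_i}F\|_2^2\;\varpi(|h|/a)\,\frac{dh}{h^2}.
\]

\begin{lemma}\label{lem:area}
For real $F,G\in C_c^1(\R^2)$ and $i=1,2$, we have $|\int F\,\partial_iG|\le C\cN_a(|F|)\cN_a(|G|)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
By Fubini, Cauchy--Schwarz and scaling, it suffices to treat functions on a line, with $a=1$. For a bounded interval $I$ and a Lipschitz function $f$, put
\[
\cN_I(f)^2=\int_I\int_I|f(s)-f(s')|^2\,\frac{\varpi(|s-s'|)}{|s-s'|^2}\,ds\,ds' .
\]
This quantity is superadditive in $I$. Let $E_kf$ be the step function of averages of $f$ over the $2^k$ dyadic subintervals of $I$, which have length $h_k=2^{-k}|I|$. Put $\Delta_0=E_0f$ and $\Delta_k=E_kf-E_{k-1}f$, so that $f=\sum_k\Delta_k$ uniformly. If $k\ge1$ and $J$ is such a subinterval with parent $J'$, then
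\[
|\Delta_k(J)|^2\le Ch_k^{-2}\int_{J'}\int_{J'}|f(s)-f(s')|^2\le C\cN_{J'}(f)^2/\varpi(2h_k),
\]
because $\varpi(h)/h^2$ decreases. The sum $\sum_k\varpi(2h_k)^{-1/2}$ is bounded independently of $|I|$. Therefore
\begin{equation}\label{eq:haar}
\sum_{k\ge1}\Big(\sum_J|\Delta_k(J)|^2\Big)^{1/2}\le C\cN_I(f),\qquad\text{and so}\qquad\osc_If\le C\cN_I(f).
\end{equation}
If $f$ vanishes at an endpoint of $I$, the second inequality lets us include $k=0$ in the first.

On any interval $J$ we have $\osc_JG\le2\osc_J|G|$, since $G$ either has a zero there or keeps its sign. By \eqref{eq:haar}, every partition of $I$ into intervals satisfies $\sum_J(\osc_JG)^2\le C\cN_I(|G|)^2$. Now let $I$ be a component of $\{F\ne0\}$, and expand $f=|F|$ on it. Then
\[
\Big|\int_IFG'\Big|\le\sum_{k\ge0}\sum_J|\Delta_k(J)|\osc_JG\le C\cN_I(|F|)\cN_I(|G|).
\]
Sum over the components and apply Cauchy--Schwarz.
\end{proof}

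\subsection{Proof of Lemma \ref{lem:key}}

Define the commutator form
\[
\cT_l(f,g)=\int f(u,c)\,w_l(v,c,c')\,\delta_vV_l(u)\cdot\nabla g(u+v,c').
\]
By the chain rule, $J_{l-1}(V_l)-J_l(V_l)=\cT_l(q_l,x_{l-1})$. Hence
\begin{equation}\label{eq:tele}
J_0(V)-J_L(V)=J_L(V_L-V)+\sum_{l\in\cF}J_{l-1}(U_l)+\sum_{l=1}^L\cT_l(q_l,x_{l-1}).
\end{equation}
The first term is at most $s_L\|\nabla x_L\|\lesssim\sqrt\kappa$ in absolute value.

{\bf Step 1: changes of the smoothing scale.}
Let $l\in\cF$. If $R_{l-1}\ge R_l/2$, then \eqref{eq:local} gives
\[
|J_{l-1}(U_l)|\lesssim\gamma_ls_l\|\nabla x_{l-1}\|\lesssim\sqrt\kappa\,\gamma_lR_{l-1}\|\nabla x_{l-1}\| .
\]
By monotonicity of the gradient norms, $R_{l-1}^2\|\nabla x_{l-1}\|^2\le2\sum r_i^2\|\nabla x_i\|^2$, where the sum is over $i\le l-1$ with $R_i^2>R_{l-1}^2/2$. Since $l-1$ ends a block, each $i$ occurs for at most two values of $l$. Thus $\sum_{l\in\cF}R_{l-1}^2\|\nabla x_{l-1}\|^2\lesssim1$ by \eqref{eq:grad}.

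If $R_{l-1}<R_l/2$, then $s_l\le3\sqrt\kappa\,r_l$. Integration by parts gives
\[
J_{l-1}(U_l)=\langle p_{l-1},U_l\cdot\nabla g_l\rangle-\langle U_l\cdot\nabla p_{l-1}+p_{l-1}\dv U_l,\ x_{l-1}-g_l\rangle .
\]
By \eqref{eq:split} and \eqref{eq:local}, this is $\lesssim\sqrt\kappa(\gamma_l+e_l)d_l$ in absolute value. Combining the two cases with Lemma \ref{lem:field}(a),
\[
\sum_{l\in\cF}|J_{l-1}(U_l)|\lesssim\sqrt{\kappa\log(2\kappa)}\lesssim\kappa .
\]

{\bf Step 2: removal of high frequencies.}
Put
\[
\omega_l^2=\int_{|y|\le1}\int\theta_l\Big(|\delta_{r_ly}\nabla V_l|^2+|r_l^{-1}\delta_{r_ly}V_l-(\nabla V_l)y|^2\Big)du\,dy .
\]
The second difference here equals $\int_0^1(\delta_{sr_ly}\nabla V_l)y\,ds$. So $\sum\omega_l^2\lesssim1$ by Lemma \ref{lem:field}(b). We claim that
\begin{align}
|\cT_l(f,g)|&\lesssim\|f\|\min(r_l\|\nabla g\|,\|g\|)&&\text{for all }f,\label{eq:Ta}\\
|\cT_l(f,g)|&\lesssim(e_l+\omega_l)\|g\|&&\text{for }f\in\{f_l,\bar f_l\}.\label{eq:Tb}
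\end{align}
The first bound in \eqref{eq:Ta} follows from $|\delta_vV_l|\le r_l$. For the second, integrate by parts in $v$. The resulting kernel is bounded by $r_l|\nabla w_l|+2|w_l|$, and the Schur bounds apply. For \eqref{eq:Tb}, write $\cT_l(f,g)=\langle F,\nabla g\rangle$ with
\begin{equation}\label{eq:F}
F(u,c')=\iint w_l(v,c,c')f(u-v,c)\big(V_l(u)-V_l(u-v)\big)\,dv\,dc .
\end{equation}
In $\dv F$, the term in which $f$ is differentiated has norm at most $r_l\|\nabla f\|\lesssim e_l$. The other term has norm $\lesssim\omega_l$ by \eqref{eq:schur} and \eqref{eq:local}. This proves the claim.

Now $\cT_l(q_l,x_{l-1})-\cT_l(f_l,g_l)$ equals
\[
\cT_l(q_l-f_l,g_l)+\cT_l(q_l-f_l,x_{l-1}-g_l)+\cT_l(f_l,x_{l-1}-g_l).
\]
Its absolute value is $\lesssim(e_l+\omega_l)d_l$, which has sum $\lesssim1$. It remains to prove that $\sum_l|\cT_l(f_l,g_l)|\lesssim\kappa$.

{\bf Step 3: the case $\kappa=\sqrt N$.}
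By Lemma \ref{lem:angle}, $\|f_l^\perp\|\lesssim\sqrt Ne_l$ and $\|g_l^\perp\|\lesssim\sqrt Nd_l$. So \eqref{eq:Ta} and \eqref{eq:Tb} give
\[
|\cT_l(f_l^\perp,g_l)|+|\cT_l(\bar f_l,g_l^\perp)|\lesssim\sqrt N(e_l+\omega_l)d_l .
\]
For $\cT_l(\bar f_l,\bar g_l)$, use \eqref{eq:F} and replace $\bar f_l(u-v,c)(V_l(u)-V_l(u-v))$ by $\bar f_l(u,c)\nabla V_l(u)v$. The difference is
\[
\delta_{-v}\bar f_l(u,c)\big(V_l(u)-V_l(u-v)\big)+\bar f_l(u,c)\big(V_l(u)-V_l(u-v)-\nabla V_l(u)v\big).
\]
It changes $F$ by $\lesssim r_l(e_l+\omega_l)$ in norm, and hence changes $\cT_l$ by $\lesssim(e_l+\omega_l)d_l$. After the replacement the form vanishes. Indeed, $\bar f_l$ and $\bar g_l$ do not depend on the angles, and $\iint w_l\,d\alpha\,d\alpha'$ is radial in $v$, so its first moment is zero. Summing over $l$ gives the bound $\sqrt N$.

{\bf Step 4: the case of a pooling schedule with $\kappa=\sqrt n$.}
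For fixed $(v,c,c')$, apply Lemma \ref{lem:area} with $a=\sqrt n\,r_l$, $G=g_l(\cdot+v,c')$, and $F$ a component of $r_l^{-1}f_l(\cdot,c)\delta_vV_l$. For $v=r_lz$ with $|z|\le1$,
\[
\big|\delta_h|F|(u)\big|\le\big|\delta_h|f_l|(u,c)\big|+|f_l(u,c)|\int_0^1|\delta_h\nabla V_l(u+sr_lz)|\,ds .
\]
Integrate against $|w_l|$ using \eqref{eq:schur} and \eqref{eq:local}, bound the resulting product by a sum of squares, and rescale the increment by $r_l$. This gives
\[
|\cT_l(f_l,g_l)|\lesssim\sum_{i=1}^2\int_\R\Xi_l(h\mathbf e_i)\,\varpi(|h|/\sqrt n)\,\frac{dh}{h^2},
\]
where
\[
\Xi_l(y)=\|\delta_{r_ly}|g_l|\|^2+\|\delta_{r_ly}|f_l|\|^2+\int_{|z|\le1}\int_0^1\!\!\int\theta_l(u)|\delta_{r_ly}\nabla V_l(u+sr_lz)|^2du\,ds\,dz .
\]
By Lemmas \ref{lem:field}(b) and \ref{lem:moduli}, $\sum_l\Xi_l\lesssim\Psi$. Therefore
\[
\sum_l|\cT_l(f_l,g_l)|\lesssim\sqrt n\int_0^\infty\min(\zeta^2,\zeta^{1/4})(\zeta^{1/2}+\zeta^{-1/2})\frac{d\zeta}{\zeta^2}\lesssim\sqrt n .
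\]
All terms of \eqref{eq:tele} are now bounded, and the lemma is proved. \qed

\section{Proofs of Optimality}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
{\bf Upper bound.}
Non-expansiveness gives $\cS\le3$. If $\nu=\min(n,N)$, apply Theorem \ref{thm:upper}. Otherwise let $j$ be the least scale with $n_j>\nu$. Since $N>\nu$, the definition of $\nu$ forces $t\le2^j\eps\nu$. Stop the network at the $\lceil\nu\rceil$-th layer of scale $j$, say layer $l$. Its stages then have length at most $2\nu$, and $R_l\ge2^j\sqrt\nu$. By Theorem \ref{thm:upper}, the relative error at layer $l$ is $\lesssim\sqrt\nu\,\eps$. The later layers do not increase it.

{\bf Setup for the lower bounds.}
We use ReLU and take $\rho$ to be the identity. The bound defining $\cS$ also holds for bounded inputs and fields that are periodic with a common lattice, with norms replaced by root mean squares. To see this, cut the input off outside a large square. The centered outputs agree with the periodic ones inside the square and vanish outside, except within a fixed distance of its boundary. Divide by the area and let the square grow.

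For $\iota\in\{-1,0,1\}$ and $0<\gamma<1$, define probability densities on the unit disk by
\[
Q_\iota(v)=\tfrac2\pi(1-|v|^2)(1+\iota\gamma v_1).
\]
The mean of $Q_\iota$ is $\iota\gamma\mathbf e_1/6$, and $\sqrt\pi\|\nabla Q_0\|_2=\sqrt8$. Since $A>\sqrt8$, we can fix $\gamma=\gamma(A)$ with $\sqrt\pi\|\nabla Q_{\pm1}\|_2\le A$. In layer $l$ these densities are rescaled to radius $r_l$.

An \emph{averaging layer} applies $Q_0$, constant in $\beta$, to each channel separately, without bias. It has $A_l=\sqrt8$ and satisfies (A2$'$) for every $N$. On nonnegative periodic features it is linear and preserves the mean over $(u,\alpha)$.

{\bf (i) Translation.}
Use only averaging layers and the input $1+\cos(u_1/R_L)$. The output is $1+a\cos(u_1/R_L)$, with $a\ge\prod_l(1-r_l^2/(2R_L^2))\ge1/2$. Translation by $\min(t,R_L)\mathbf e_1$ gives $\cS\gtrsim\min(1,t/R_L)$.

{\bf (ii) Compression.}
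Use the same network, the input $1+\cos\xi u_1$ and the field $\tau=t\sin(\xi u_1)\mathbf e_1$, with $\xi=\eps/t$. The mean of the output changes by
\[
\frac1{2\pi}\int_0^{2\pi}\cos(y-\eps\sin y)\,dy=\frac1{2\pi}\int_0^{2\pi}\sin y\,\sin(\eps\sin y)\,dy\ge\frac\eps4 .
\]
So $\cS\gtrsim\eps$.

{\bf (iii) Shear.}
It remains to show that $\cS\gtrsim\min(1,\sqrt m\,\eps)$ for $m=\lfloor\nu\rfloor$. By (ii) we may assume that $m$ exceeds a large constant depending on $A$. Let $j$ be the least scale with $n_j\ge m$, and put $r=2^j$. Let $l_0+1,\dots,l_0+m$ be the first $m$ layers of that scale. Then
\[
m\le N,\qquad mr\eps\le t,\qquad R_{l_0+m}^2\le2mr^2 .
\]
Put $d=(m-3)\gamma r/6$ and $\xi=\eta/(\sqrt m\,r)$, where $\eta>0$ is a small absolute constant fixed below. For large $m$ we have $\xi d\ge1$. Define
\[
Z(u)=e^{i\xi u_1},\qquad\tau(u)=\xi^{-1}\sin(u_2/d)\,\mathbf e_1,\qquad Z'=D_\tau Z .
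\]
Both $Z$ and $Z'$ are $2\xi$-Lipschitz. The input consists of three copies of the pair of channels $(1+\mathrm{Re}\,Z,\,1+\mathrm{Im}\,Z)$, indexed by $\iota$.

The network will compare three collinear points. Let $\mathcal H(z)=|z_1z_{-1}-z_0^2|$ on the closed unit polydisk in $\mathbb C^3$, and let $\mathbf v_\alpha=\Theta_{-\alpha}\mathbf e_1$. At $z_\iota=Z(u+\iota d\mathbf v_\alpha)$, the value of $\mathcal H$ is zero for all $(u,\alpha)$. At $z_\iota=Z'(u+\iota d\mathbf v_\alpha)$, it is
\[
\big|\exp\big(2i\sin(u_2/d)\,(1-\cos(\sin\alpha))\big)-1\big|,
\]
whose mean over $(u,\alpha)$ is an absolute constant $h_0>0$. Take $\eta=h_0/100$. Finite linear combinations of ReLUs of affine functions are uniformly dense in the continuous functions on a compact subset of Euclidean space \cite{leshno}. Fix such a combination $\tilde{\mathcal H}$ with $|\tilde{\mathcal H}-\mathcal H|\le h_0/8$ on the polydisk.

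Let $F(\beta)$ be a Fej\'er kernel. The layers are as follows.
\begin{itemize}
\item The layers up to $l_0+1$, and those after $l_0+m$, are averaging layers.
\item The $m-3$ layers $l_0+2,\dots,l_0+m-2$ apply $(1-1/m)Q_\iota(v)F(\beta)$ to each channel of copy $\iota$, without bias. They satisfy (A2$'$) because $m\le N$. Their total gain is $a=(1-1/m)^{m-3}\ge1/e$.
\item Layer $l_0+m-1$ filters each channel by $Q_0(v)F(\beta)$. Write the results as $a(1+\mathrm{Re}\,z_\iota,\,1+\mathrm{Im}\,z_\iota)$. Its weights and biases are chosen to output small positive multiples of the ReLU units of $\tilde{\mathcal H}(z)$.
\item Layer $l_0+m$ combines these units into a small positive multiple of $\tilde{\mathcal H}(z)$, using the filter $Q_0$. Its bias makes the argument of the ReLU positive.
\end{itemize}
The small multiples can be absolute constants for which both layers have gain at most $1/2$. These layers then satisfy (A2$'$). The mean of the final output is a positive absolute multiple of the mean of $\tilde{\mathcal H}(z)$, plus a constant.

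Let $F$ tend to the Dirac mass. The features converge uniformly, since they are continuous and periodic. In the limit, $z_\iota(u,\alpha)=\mathbb E\,Z(u+X)$, where $X$ is a sum of independent steps. Its mean is $\iota d\mathbf v_\alpha$ and its total variance is at most $2mr^2$. Hence
\[
|z_\iota(u,\alpha)-Z(u+\iota d\mathbf v_\alpha)|\le2\xi\sqrt{2m}\,r\le3\eta,
\]
and the same holds for $Z'$. The function $\mathcal H$ is $4$-Lipschitz in the maximum norm. So the means of $\tilde{\mathcal H}(z)$ for the two inputs differ by at least $h_0-24\eta-h_0/4>h_0/2$. For a Fej\'er kernel of high enough order, the two outputs therefore differ by a positive absolute constant in root mean square.

There is $C_1=C_1(A)$ with $|\nabla\tau|_\infty\le C_1/\sqrt m$ and $|\tau|_\infty\le C_1\sqrt m\,r$. Put $p=\lceil C_1/(\sqrt m\,\eps)\rceil$. The field $\tau/p$ has gradient at most $\eps$ and size at most $mr\eps\le t$. Since $\tau$ is a shear, $D_\tau=(D_{\tau/p})^p$. All intermediate inputs are periodic and bounded by $2$, so the triangle inequality gives $2p\,\cS(\eps,t)\gtrsim1$. This is the required bound.
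\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:orig}]
Under (A2), the features $8^{l/2}x^{(l)}$ are produced by the filters $\sqrt8\,W^{(l)}$, the biases $8^{l/2}b^{(l)}$ and the non-expansive maps $z\mapsto8^{l/2}\sigma(8^{-l/2}z)$. By Proposition \ref{prop:filters}, this network satisfies (A2$'$) with $A=\sqrt8$ and $N=16$. Theorem \ref{thm:upper} and non-expansiveness give the upper bound. Examples (i) and (ii) work for arbitrary scales. Dividing their filters by $\sqrt8$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sep}]
For RotDCF Nets, use Proposition \ref{prop:filters}(b), Theorem \ref{thm:upper}, non-expansiveness and examples (i) and (ii). For regular networks, the proof of the upper bound with $\kappa=\sqrt n$ applies unchanged, because it does not use the orientation variable. In example (iii), drop $F(\beta)$ and tilt $Q_\iota$ along $v_2$. Then $\mathbf v_\alpha$ becomes $\mathbf e_2$ and $\cos(\sin\alpha)$ becomes $\cos1$, and the rest of the argument is the same.
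\end{proof}

\begin{thebibliography}{99}

\bibitem{bm} A. Bietti and J. Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. {\em Journal of Machine Learning Research}, 20, 2019.

\bibitem{rotdcf} X. Cheng, Q. Qiu, R. Calderbank, and G. Sapiro. RotDCF: Decomposition of convolutional filters for rotation-equivariant deep networks. {\em arXiv:1805.06846}, 2018.

\bibitem{chung} D. Chung. Random dyadic shift scattering: scale-uniform deformation stability and phase-aligned Hilbert multipliers. {\em arXiv:2611.33907}, 2026.

\bibitem{fs} C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. {\em Acta Mathematica}, 129:137--193, 1972.

\bibitem{gao} L. Gao, G. Lin, and W. Zhu. Deformation robust roto-scale-translation equivariant CNNs. {\em arXiv:2111.10978}, 2021.

\bibitem{ip} P. Imkeller and N. Perkowski. A Fourier analysis based new look at integration. {\em Annales Mathematicae Silesianae}, 37(2):149--168, 2023.

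\bibitem{leshno} M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. {\em Neural Networks}, 6:861--867, 1993.

\bibitem{luo} W. Luo, Y. Li, R. Urtasun, and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. In {\em NIPS}, 2016.

\bibitem{mallat} S. Mallat. Group invariant scattering. {\em Communications on Pure and Applied Mathematics}, 65:1331--1398, 2012.

\bibitem{pv} S. Petermichl and A. Volberg. Heating of the Ahlfors--Beurling operator: weakly quasiregular maps on the plane are quasiregular. {\em Duke Mathematical Journal}, 112:281--305, 2002.

\bibitem{dcf} Q. Qiu, X. Cheng, R. Calderbank, and G. Sapiro. DCFNet: Deep neural network with decomposed convolutional filters. In {\em ICML}, 2018.

\bibitem{roy} S. Roy Chowdhury. Stability analysis of equivariant convolutional representations through the lens of equivariant multi-layered CKNs. {\em arXiv:2408.04277}, 2024.

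\bibitem{tomasini} U. M. Tomasini, L. Petrini, F. Cagnetta, and M. Wyart. How deep convolutional neural networks lose spatial information with training. {\em arXiv:2210.01506}, 2022.

\bibitem{wb} T. Wiatowski and H. B\"olcskei. A mathematical theory of deep convolutional neural networks for feature extraction. {\em IEEE Transactions on Information Theory}, 64:1845--1866, 2018.

\bibitem{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. {\em Acta Mathematica}, 67:251--282, 1936.

\bibitem{scdcf} W. Zhu, Q. Qiu, R. Calderbank, G. Sapiro, and X. Cheng. Scaling-translation-equivariant networks with decomposed convolutional filters. {\em Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}
\end{document}
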